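# How many trajectory prices does it take to beat VWAP under transient market impact?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. (2022) proved that, in the Almgren–Chriss model, three sampled prices carry at least as much Fisher information as the VWAP and the post-trade price. We extend this theorem to transient impact, for constant-rate orders with Brownian noise. If the decay kernel is known and satisfies $TG''\ge-\kappa G'\ge0$ over the order duration $T$, then $n\ge4+\sqrt{60}/\kappa$ equally spaced prices and the post-trade price suffice, for arbitrary permanent and transient impact functions. Over this kernel class, the count is optimal up to an additive constant. In propagator models without a separately estimated permanent term, four fixed sampling times dominate the VWAP for every known nonincreasing log-convex kernel, and four cannot be replaced by three. For power-law propagators, three fixed times dominate the VWAP even when the decay exponent is unknown.

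## 1 Introduction

Market impact models are often fitted to two summaries of each metaorder: the average execution price $J$ (the VWAP) and a price $I$ recorded after the order ends (Almgren et al., 2005). A trader could store a few prices from the trajectory instead. It is then useful to know how many are needed, and at which times, to lose nothing relative to the usual summaries.

Li et al. (2022, Theorem 1) answered this for the Almgren–Chriss model. For an order of duration $T$ and any $t\le T/4$, they showed that

$$\mathcal I_{P_t,P_T,P_{T_{\rm post}}}(\theta)\succcurlyeq\mathcal I_{I,J}(\theta),\tag{1}$$

where $\mathcal I$ is the Fisher information matrix. In that model, temporary impact appears and disappears instantly, and three prices are a sufficient statistic for a sampling grid. The same authors showed that no such reduction exists for the standard families of decaying kernels. For those models they gave information formulas and kernel-by-kernel comparisons, and left the question of a general sampling rule open.

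In this paper we give such rules, keeping their setting of constant-rate orders and Brownian noise. Our first main result allows a known decay kernel with a positive curvature index $\kappa$. It shows that $n\ge 4+\sqrt{60}/\kappa$ equally spaced prices, together with the post-trade price, dominate $(I,J)$. The Almgren–Chriss model is the case $\kappa=\infty$, where the first price falls at $T/4$. The constant $\sqrt{60}$ cannot be lowered, even with unequal spacing.

Our second main result concerns propagator models, which have no separately estimated permanent term. There the four prices at $0.15T$, $0.35T$, $0.6T$ and $T$ dominate $J$ for every known nonincreasing log-convex kernel. For one exponential kernel, no three prices taken during the order do so.

### 1.1 Related Works and Motivation

#### 1.1.1 Market Impact Modeling and Estimation

The split into permanent and temporary impact follows Almgren and Chriss (2001). Transient impact was developed by Bouchaud et al. (2004), Gatheral (2010), and Obizhaeva and Wang (2013).

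The closest work to ours is Li et al. (2022). We take from it the question, the statistical framework and the information formulas (4) below. Later work by Neuman and Zhang (2023), Neuman et al. (2023) and Hey et al. (2025) estimates kernels nonparametrically from trajectories and proves error bounds. These bounds address a different question from the comparison of a few prices with the VWAP. To our knowledge, (1) has not previously been extended to a nonparametric class of kernels.

#### 1.1.2 Experimental Design and Comparison of Experiments

Sacks and Ylvisaker (1966) and Dette et al. (2017) study how well finitely many observations with Brownian errors approximate the full path. We use their view of a design as an approximation of the drift by step functions. Our lower bounds are finite-$n$ versions of the Sacks–Ylvisaker error estimate.

Hansen and Torgersen (1974) identify the ordering of information matrices with the Blackwell ordering of linear normal experiments. Our sign-change arguments are instances of the cut criterion of Karlin and Novikoff (1963). The new ingredients are weighted sums of a few prices that have no more variance than the benchmark, and no smaller mean, over an entire class of kernels.

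### 1.2 Roadmap and Outline

Section 2 sets up the model and reduces the matrix comparison to a scalar inequality. Section 3 contains the uniform-grid rule (Theorem 1). It also extends (1), with the same three prices, to a class of singular kernels (Theorem 2). Section 4 contains the four-price rule (Theorem 3) and treats an unknown power-law exponent (Theorem 4). Section 5 discusses limitations. The theorems are proved in the Appendix.

## 2 Basic Setup and Framework

### 2.1 Background and Model

An order is executed at constant rate $v$ on $[0,T]$. Let $m\ge0$, and let the decay kernel $G\ge0$ be integrable on bounded intervals. Put

$$M(t)=m+\int_0^tG(s)\,ds\quad(t>0),\qquad M(t)=0\quad(t\le0).$$

The price change since the start of the order is

$$P_t=\mu_\theta(t)+\sigma W_t,\qquad \mu_\theta(t)=g(v;\theta)\min(t,T)+h(v;\theta)\,[M(t)-M(t-T)],\tag{2}$$

where $W$ is a standard Brownian motion. The benchmark statistics are

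$$I=P_{T_{\rm post}},\qquad J=\frac1T\int_0^TP_t\,dt,$$

where $T_{\rm post}>T$ is a given function of $T$.

**Example 1.** The choice $m=1$, $G=0$ gives the Almgren–Chriss model, with permanent impact $g$ and temporary impact $h$.

**Example 2.** The choice $g=0$, $m=0$ gives the propagator model, with instantaneous impact $h$ and kernel $G$.

### 2.2 Statistical Experiment and Fisher Information

**Assumption 1.** Orders are independent. The pair $(v,T)$ is observed, is independent of $W$, and has a law that does not depend on $\theta$. The volatility $\sigma>0$ is known. The mean $\mu_\theta$ is continuously differentiable in $\theta$, and the information matrices considered are finite. Except where stated otherwise, $m$ and $G$ are known.

We say that an experiment $A$ *dominates* $B$ if $\mathcal I_A(\theta)\succcurlyeq\mathcal I_B(\theta)$ for all $\theta$.

Let $A$ be a vector of linear statistics of the path. Given $(v,T)$, let $\Sigma_A$ be its covariance and $A(\mu)$ its mean under the curve $\mu$. The Gaussian information formula reads

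$$c^\top\mathcal I_A(\theta)c=\mathbb E_{v,T}\big[Q_A(c^\top\nabla_\theta\mu_\theta)\big],\qquad Q_A(\mu)=A(\mu)^\top\Sigma_A^{-1}A(\mu).\tag{3}$$

It is therefore enough to compare the forms $Q_A$ for each fixed $(v,T)$. The conclusion then holds for every order distribution.

Rescaling time and price multiplies all these forms by the same factor and replaces $G(s)$ by $TG(Ts)$. In all computations we take $T=\sigma=1$ and $T_{\rm post}=1+\tau$.

A design is a set $D=\{t_1<\dots<t_n\}\subset(0,1]$ of sampling times. We write $t_0=0$ and $D^+=D\cup\{1+\tau\}$. For a curve with $\mu(0)=0$,

$$Q_D(\mu)=\sum_{i=1}^n\frac{(\mu(t_i)-\mu(t_{i-1}))^2}{t_i-t_{i-1}},\qquad Q_J(\mu)=3J(\mu)^2,\qquad J(\mu)=\int_0^1\mu .\tag{4}$$

When $1\in D$, we also use the centered quantities

$$\tilde\mu(t)=\mu(t)-t\mu(1),\qquad \tilde Q_D(\mu)=Q_D(\tilde\mu)=Q_D(\mu)-\mu(1)^2,\qquad \tilde J(\mu)=J(\mu)-\tfrac12\mu(1).$$

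### 2.3 Comparison Lemmas

**Lemma 1.** *Let $1\in D$, and put $x=\mu(1)-\mu(1+\tau)$ and $y=\frac32J(\mu)-\mu(1)$. Then*

$$
\begin{aligned}
Q_{D^+}-Q_{I,J,P_T}&=\tilde Q_D-12\tilde J^2,\\
Q_{D}-Q_{J}&=\tilde Q_D-12\tilde J^2+4y^2,\\
Q_{D^+}-Q_{I,J}&=\tilde Q_D-12\tilde J^2+\frac{(x-4\tau y)^2}{\tau(1+4\tau)}.
\end{aligned}\tag{5}
$$

*Proof.* The variables $P_1$, $J-P_1/2$ and $P_1-I$ are independent, with variances $1$, $1/12$ and $\tau$. Hence

$$Q_{I,J,P_T}=\mu(1)^2+12\tilde J^2+x^2/\tau,\qquad Q_{D^+}=\mu(1)^2+\tilde Q_D+x^2/\tau.$$

The variables $J$ and $I-\frac32J$ are independent, with variances $1/3$ and $\tau+1/4$. Hence $Q_{I,J}=3J^2+4(x+y)^2/(1+4\tau)$. Subtract, using $\mu(1)^2+12\tilde J^2=3J^2+4y^2$. ∎

**Proposition 1.** *Fix $T$ and let $1\in D$. The design $D^+$ dominates $(I,J)$ for all $g$ and $h$ if and only if*

$$\tilde Q_D(M)\ge12\,\tilde J(M)^2.\tag{6}$$

*In that case it also dominates $(I,J,P_T)$.*

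*Proof.* Every direction in (3) has the form $\mu=\alpha\min(t,1)+\beta[M(t)-M(t-1)]$, so $\tilde\mu=\beta\tilde M$ on $[0,1]$. Sufficiency follows from (5).

For necessity, take $\theta=(g,h)$, so that every pair $(\alpha,\beta)$ occurs. Set $\beta=1$. Increasing $\alpha$ by one leaves $x$ unchanged and lowers $y$ by $1/4$. Some $\alpha$ therefore gives $x=4\tau y$, and the last line of (5) yields (6). ∎

**Lemma 2.** *Let $w$ equal $w_i$ on $(t_{i-1},t_i]$, and put $Y_w(\mu)=\sum_iw_i(\mu(t_i)-\mu(t_{i-1}))$. With $\|\cdot\|$ the $L^2$ norm,*

$$Y_w(\mu)^2\le\|w\|^2Q_D(\mu).$$

*If $1\in D$ and $\int w=0$, then $Q_D$ may be replaced by $\tilde Q_D$.*

*Proof.* This is the Cauchy–Schwarz inequality. In the second case, $Y_w(\mu)=Y_w(\tilde\mu)$. ∎

**Remark 1 (finite samples).** Consider two normal experiments with known covariances and means linear in the same unknown vector. Hansen and Torgersen (1974) prove that if the first has the larger information matrix, then the second can be simulated exactly from it without knowing the parameter. Given $(v,T)$, model (2) with a known kernel is linear in $(g,h)$. The dominance statements of Theorems 1–3 therefore hold for every sample size and every loss function.

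## 3 The Almgren–Chriss Model with Transient Impact

In this section both $g$ and $h$ are arbitrary, as in (1). We ask two questions:

1. How many prices are needed when impact decays gradually?
2. For which kernels are the three prices in (1) still enough?

### 3.1 Sampling Strategy on a Uniform Grid

**Definition 1.** The kernel has *curvature at least* $\kappa\in(0,\infty)$ if it is locally absolutely continuous on $(0,T]$ and $-G'(s)e^{\kappa s/T}$ is nonnegative and nonincreasing there. A kernel that is constant on $(0,T]$ has curvature $\infty$.

For a twice differentiable kernel, the condition is $TG''\ge-\kappa G'\ge0$.

**Theorem 1.** *Consider model (2) under Assumption 1.*

*(a) Suppose $G$ has curvature at least $\kappa\in(0,\infty]$ for almost every order. If*

$$n\ge4+\frac{\sqrt{60}}{\kappa},$$

*then, for all $g$, $h$, $m\ge0$, $T_{\rm post}>T$ and all order distributions,*

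$$\mathcal I_{P_{T/n},P_{2T/n},\dots,P_T,P_{T_{\rm post}}}(\theta)\succcurlyeq\mathcal I_{I,J,P_T}(\theta)\succcurlyeq\mathcal I_{I,J}(\theta).$$

*(b) Fix $T$, and let $m=0$ and $G(s)=e^{-\kappa s/T}$ with $0<\kappa<\infty$. Take any $n$ times in $(0,T]$, one of which is $T$. If these prices and $P_{T_{\rm post}}$ dominate $(I,J)$ for all $g$ and $h$, then*

$$n>\frac{\sqrt{60}}{\kappa}-8 .$$

*(c) In the Almgren–Chriss model, the equally spaced design in (a) dominates $(I,J)$ for all $g$ and $h$ only if $n\ge4$.*

*Proof.* See Appendix A.1. ∎

**Example 3.** The usual kernels have the following curvatures.

| $G(s)$ | $e^{-\rho s}$ | $s^{-\gamma}$ | $(l_0+s)^{-\gamma}$ |
|---|---|---|---|
| $\kappa$ | $\rho T$ | $1+\gamma$ | $(1+\gamma)T/(l_0+T)$ |

The condition is preserved under positive mixtures. Twelve equally spaced prices and the post-trade price thus suffice for every mixture of power laws. For exponential decay with $\rho T=0.1$, the smallest adequate $n$ lies between 70 and 82.

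Every nonconstant completely monotone kernel is covered, with $\kappa=TG''(T)/|G'(T)|>0$, because $-G'$ is log-convex.

### 3.2 The Scope of the Three-Price Rule

**Theorem 2.** *Consider model (2) under Assumption 1. Suppose $G$ is locally absolutely continuous and $-s^{3/2}G'(s)$ is nonnegative and nonincreasing on $(0,T]$. Then, for every $0<t\le T/4$, all $g$, $h$, $m\ge0$, $T_{\rm post}>T$ and all order distributions,*

$$\mathcal I_{P_t,P_T,P_{T_{\rm post}}}(\theta)\succcurlyeq\mathcal I_{I,J,P_T}(\theta)\succcurlyeq\mathcal I_{I,J}(\theta).$$

*For $m=0$ and $G(s)=s^{-\gamma}$ with $0<\gamma<1$, this conclusion holds if and only if $\gamma\ge1/2$.*

*Proof.* See Appendix A.2. ∎

The case $G=0$ gives (1).

**Remark 2.** The number $1/4$ has an explanation in terms of quadrature. The statistic $\frac23P_{T/4}+\frac13P_T$ is the two-node Gauss–Radau rule for $J$ in the variable $\sqrt t$. It has the same mean as $J$ for the curves $1$, $\sqrt t$ and $t$, which describe temporary, square-root and permanent impact. It also has exactly the variance of $J$. This is consistent with the observation of Li et al. (2022) that the same threshold occurs for the Almgren–Chriss model and for $\gamma=1/2$.

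## 4 The Propagator Models

We now take $g=0$. The kernel may still tend to a positive constant, but its permanent part is no longer estimated separately. The number of prices needed then stays bounded, however slow the decay.

### 4.1 Estimation of the Impact Function

**Theorem 3.** *Consider model (2) under Assumption 1, with $g=0$ and $m\ge0$. Let $G$ be positive, nonincreasing and log-convex on $(0,\infty)$.*

*(a) For every $h$ and every order distribution,*

$$\mathcal I_{P_{0.15T},P_{0.35T},P_{0.6T},P_T}(\theta)\succcurlyeq\mathcal I_J(\theta).$$

*(b) If in addition $T_{\rm post}\ge1.07\,T$, then*

$$\mathcal I_{P_{0.15T},P_{0.35T},P_{0.6T},P_T,P_{T_{\rm post}}}(\theta)\succcurlyeq\mathcal I_{I,J}(\theta).$$

*(c) Fix $T$, and let $m=0$, $G(s)=e^{-2s/T}$ and $h=\theta$. Any three prices in $(0,T]$ carry strictly less information than $J$. If $T_{\rm post}/T$ is large enough, this remains true after adding $P_{T_{\rm post}}$. Thus four is optimal in both (a) and (b).*

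*Proof.* See Appendix A.3. ∎

The theorem covers every positive completely monotone kernel that is integrable at zero. These include exponentials, power laws, shifted power laws and their mixtures. The delay condition holds for the convention used by Li et al. (2022), namely $T\le1$ and $T_{\rm post}=T+0.077$.

**Example 4.** For $m=0$, the information in the four prices is about $1.33$ times that in $J$ for a constant kernel. The ratio is about $1.10$ for $s^{-1/2}$ and $1.0009$ for $e^{-2s/T}$. The last value shows that the sampling times must be chosen with some care.

### 4.2 Power Law with an Unknown Exponent

When the kernel depends on $\theta$, the directions in (3) need not be positive or monotone. For power laws we can still dominate $J$ in every direction.

**Theorem 4.** *Consider model (2) under Assumption 1, with $g=0$, $m=0$ and the unknown kernel $G(s)=s^{-\gamma(\theta)}$, where $0<\gamma(\theta)<1$. For all continuously differentiable $h$ and $\gamma$, and every order distribution,*

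$$\mathcal I_{P_{0.15T},P_{0.35T},P_T}(\theta)\succcurlyeq\mathcal I_J(\theta).$$

*No pair $(P_t,P_T)$ with a fixed ratio $t/T$ has this property.*

*Proof.* See Appendix A.4. ∎

For example, the theorem covers joint estimation of $(c,\delta,\gamma)$ when $h(v)=cv^\delta$, with or without the square-root-law constraint $\delta+\gamma=1$.

## 5 Limitations

All results assume a correctly specified model, constant-rate execution and Brownian noise. Kernels that are concave near zero, such as $(l_0^2+s^2)^{-\gamma/2}$, are not covered.

Theorems 1–3 concern the parameters of $g$ and $h$ for a given kernel. Theorem 3 cannot be extended to arbitrary unknown kernel parameters. For an exponential kernel with unknown scale and rate, the direction $\mu'(s)=(1-s)e^{-\rho s}$ occurs in (3). As $\rho\downarrow0$, the difference $Q_J-Q_D$ tends to the squared distance from $1-s$ to the step functions on $D$, which is positive. No fixed finite design in $(0,T]$ therefore dominates $J$ for all rates.

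Some lower bound on the delay is also needed in Theorem 3(b), although we do not claim that $1.07$ is best. For any fixed $D$ containing $1$, Theorem 1(b) shows that (6) fails for a sufficiently slow exponential kernel. For that kernel, the last term in (5) tends to zero as $\tau\downarrow0$.

## References

Almgren, R. and Chriss, N. (2001). Optimal execution of portfolio transactions. *Journal of Risk*, 3(2):5–39.

Almgren, R., Thum, C., Hauptmann, E., and Li, H. (2005). Direct estimation of equity market impact. *Risk*, 18(7):58–62.

Bouchaud, J.-P., Gefen, Y., Potters, M., and Wyart, M. (2004). Fluctuations and response in financial markets: the subtle nature of "random" price changes. *Quantitative Finance*, 4(2):176–190.

Dette, H., Konstantinou, M., and Zhigljavsky, A. (2017). A new approach to optimal designs for correlated observations. *Annals of Statistics*, 45(4). arXiv:1511.01881.

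Gatheral, J. (2010). No-dynamic-arbitrage and market impact. *Quantitative Finance*, 10(7):749–759.

Hansen, O. H. and Torgersen, E. N. (1974). Comparison of linear normal experiments. *Annals of Statistics*, 2(2):367–373.

Hey, N., Neuman, E., and Tuschmann, S. (2025). Nonparametric estimation of self- and cross-impact. arXiv:2510.06879.

Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. *Pacific Journal of Mathematics*, 13:1251–1279.

Li, F., Ihnatiuk, V., Chen, Y., Lin, J., Kinnear, R., Schneider, A., Nevmyvaka, Y., and Lam, H. (2022). Do price trajectory data increase the efficiency of market impact estimation? arXiv:2205.13423.

Neuman, E., Stockinger, W., and Zhang, Y. (2023). An offline learning approach to propagator models. arXiv:2309.02994.

Neuman, E. and Zhang, Y. (2023). Statistical learning with sublinear regret of propagator models. arXiv:2301.05157.

Obizhaeva, A. and Wang, J. (2013). Optimal trading strategy and supply/demand dynamics. *Journal of Financial Markets*, 16(1):1–32.

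Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors. *Annals of Mathematical Statistics*, 37:66–89.

## A Appendix

Suppose $G$ is nonincreasing and locally absolutely continuous, and write $\phi=-G'\ge0$. Since $G$ is integrable, $sG(s)\to0$ as $s\downarrow0$. For every Lipschitz $\omega$ with $\omega(0)=\omega(1)=0$, integration by parts then gives $\int_0^1\omega'G=\int_0^1\omega\phi$. In particular,

$$\tilde J(M)=\frac m2+\int_0^1\Pi\,\phi\ \ge0,\qquad \Pi(s)=\frac{s(1-s)}2.\tag{7}$$

### A.1 Proof of Theorem 1

If $G$ is constant on $(0,1]$, the uniform grid has $\tilde Q_D(M)=(n-1)m^2$, while $12\tilde J(M)^2=3m^2$. By Proposition 1, this proves (c) and the case $\kappa=\infty$ of (a).

For finite $\kappa$ in (a) we have $n\ge5$. Lowering $\kappa$ preserves the hypothesis, so we may assume $\kappa=\sqrt{60}/(n-4)$. We prove (6) in five steps.

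**Step 1: a discrete upper bound for $\tilde J$.** For $1\le k\le n-1$, let $\Lambda_k(s)=(1-|ns-k|)_+$ and

$$d_k=\int_0^1\Lambda_k\phi+nm\,\mathbf 1_{\{k=1\}}.$$

The curvature condition gives $\phi(s+1/n)\le e^{-\kappa/n}\phi(s)$. Hence

$$0\le d_{k+1}\le e^{-\kappa/n}d_k.\tag{8}$$

Set $\epsilon_1=1$, $\epsilon_k=0$ for $2\le k\le5$, and $\epsilon_k=1/6$ for $k\ge6$. We claim that

$$\tilde J(M)\le\frac1{2n^2}\sum_{k=1}^{n-1}\big[k(n-k)+\epsilon_k\big]d_k.\tag{9}$$

The terms in $m$ equal $m/2$ on both sides. For the remaining terms, write

$$2n^2\,\Pi=\sum_{k=1}^{n-1}k(n-k)\Lambda_k+\sum_{k=0}^{n-1}b_k,$$

where $b_k(s)=q(1-q)$ if $q=ns-k\in[0,1]$, and $b_k(s)=0$ otherwise. Each $b_k$ has integral $1/(6n)$, and each $\Lambda_k$ has integral $1/n$. Since $\phi$ is nonnegative and nonincreasing, (9) follows once

$$\int_0^u\sum_kb_k\le\int_0^u\sum_k\epsilon_k\Lambda_k\qquad(0\le u\le1).$$

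We check this in two groups.

- For $k\le5$, we have $b_0+b_1\le\Lambda_1$ pointwise, and $\sum_{k\le5}b_k$ has total integral at most $1/n$. Thus $\int_0^u\sum_{k\le5}b_k\le\int_0^u\Lambda_1$.
- For $k\ge6$, the functions $b_k$ and $\Lambda_k/6$ have equal integrals, and $b_k$ vanishes before $k/n$. Their integrals beyond $(k+q)/n$ are $(1-q)^2(1+2q)/(6n)$ and $(1-q)^2/(12n)$ respectively. Thus $\int_0^ub_k\le\int_0^u\Lambda_k/6$.

This proves (9).

**Step 2: the weights.** For constants $\xi>0$ and $\eta\ge0$, define

$$\omega=\sum_{k=1}^{n-1}\omega_k\Lambda_k,\qquad \omega_k=\frac{k(n-k)}{2n^2}\big[1-\eta+\xi(n-2k)\big],\qquad w=\omega'.$$

Then $\int w=0$ and $Y_w(M)=nm\omega_1+\int\omega\phi=\sum_k\omega_kd_k$. Summation by parts, together with

$$\sum_kk(n-k)=\frac{n(n^2-1)}6,\qquad\sum_kk(n-k)(n-2k)^2=\frac{n(n^2-1)(n^2-4)}{30},\tag{10}$$

gives

$$\|w\|^2=\frac{n^2-1}{12n^2}\Big[(1-\eta)^2+\tfrac35\xi^2(n^2-4)\Big].$$

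So $\|w\|^2\le1/12$ exactly when

$$(1-\eta)^2+\tfrac35\xi^2(n^2-4)\le\frac{n^2}{n^2-1}.\tag{11}$$

Put $U(k)=k(n-k)[\xi(n-2k)-\eta]$ and $u_k=U(k)-\epsilon_k$. If $\sum_ku_kd_k\ge0$, then (9) gives $Y_w(M)\ge\tilde J(M)\ge0$. Lemma 2 and (11) then give (6).

**Step 3: one sign change.** Suppose $u_1\ge0$, so that $U(1)\ge1$. Within $(0,n)$, the function $U$ is positive exactly on an initial interval, and it is log-concave there. If $u_j>0$ and $1<k<j$, it follows that

$$U(k)\ge\min\{U(1),U(j)\}\ge\epsilon_j\ge\epsilon_k.$$

Hence there is an index $j$ with $u_k\ge0$ for $k\le j$ and $u_k\le0$ for $k>j$.

Now suppose that positive numbers $\psi_k$ satisfy

$$\psi_{k+1}\ge e^{-\kappa/n}\psi_k,\qquad\sum_ku_k\psi_k\ge0.\tag{12}$$

By (8), the ratio $d_k/\psi_k$ is nonincreasing. Therefore $\sum_ku_kd_k\ge(d_j/\psi_j)\sum_ku_k\psi_k\ge0$. It remains to arrange (11), (12) and $u_1\ge0$.

**Step 4: $n\ge12$.** Take $\eta=0$ and $\xi^2=5/[3(n^2-1)(n^2-4)]$. Then (11) holds with equality. The condition $u_1\ge0$ becomes

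$$\frac{5(n-1)(n-2)}{3(n+1)(n+2)}\ge1 .$$

The left side increases with $n$ and equals $550/546$ at $n=12$.

Let $z_k=\frac12-\frac kn$ and $\psi_k=\psi(z_k)$, where $\psi(z)=1+\kappa z+\kappa^2z^2/2>0$. Since $\psi'\le\kappa\psi$, the first condition in (12) holds. The sequence $U(k)$ is odd under $k\mapsto n-k$, so (10) gives

$$6\sum_kU(k)\psi_k=\frac{\xi\kappa(n^2-1)(n^2-4)}{10}=\frac{\sqrt{(n^2-1)(n^2-4)}}{n-4}\ge n+4.$$

Also $6\sum\epsilon_k=n$, $\;6\sum\epsilon_kz_k=\frac12+\frac9n$ and $z_k^2\le\frac14$. Using $\kappa<1$, we get

$$6\sum_k\epsilon_k\psi_k\le n+\frac54+\frac{15n}{2(n-4)^2}<n+3 .$$

This proves the second condition in (12).

**Step 5: $5\le n\le11$.** Take $\psi_k=r^{k-1}$ with the constants below. In each row $r\ge e^{-\kappa/n}$. The last column is rounded down, and the two columns before it are exact.

| $n$ | $\xi$ | $\eta$ | $r$ | left side of (11) | $u_1$ | $\sum u_kr^{k-1}$ |
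|---|---|---|---|---|---|---|
| 5 | 0.13 | 0.09 | 0.25 | 1.04104 | 0.2 | 0.14 |
| 6 | 0.08 | 0.05 | 0.53 | 1.02538 | 0.35 | 0.29 |
| 7 | 0.05 | 0.024 | 0.70 | 1.020076 | 0.356 | 0.36 |
| 8 | 0.03 | 0.009 | 0.80 | 1.014481 | 0.197 | 0.30 |
| 9 | 0.02 | 0.003 | 0.85 | 1.012489 | 0.096 | 0.35 |
| 10 | 0.015 | 0.002 | 0.88 | 1.008964 | 0.062 | 0.37 |
| 11 | 0.012 | 0.001 | 0.91 | 1.0081098 | 0.07 | 0.35 |

Every row satisfies (11), (12) and $u_1\ge0$. This completes (a).

**The lower bound (b).** The claim is trivial for $\kappa>1$, so let $\kappa\le1$. After multiplying by a constant, we may take $G=e^{\kappa z}$ with $z=\frac12-s$.

The quantity $Q_D(M)$ is the squared norm of the projection of $G$ on the step functions of $D$. Similarly, $M(1)^2+12\tilde J(M)^2$ is the squared norm of its projection on the affine functions. Thus (6) says that $e_D\le e_{\rm aff}$, where these are the distances from $G$ to the two spaces.

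On a cell of length $\ell$, the squared error is

$$\frac1{2\ell}\iint(G(s)-G(s'))^2\,ds\,ds'\ge\frac{\ell^3}{12}\min|G'|^2.$$

The cubes of the $n$ cell lengths sum to at least $n^{-2}$. Hence $e_D\ge\kappa e^{-\kappa/2}/(\sqrt{12}\,n)$.

On the other hand, $\|z^2-\frac1{12}\|^2=\frac1{180}$ and $\|z^3\|^2=\frac1{448}$. Taylor's formula gives

$$e_{\rm aff}\le\frac{\kappa^2}{2\sqrt{180}}+\frac{\kappa^3e^{\kappa/2}}{6\sqrt{448}}\le\frac{\kappa^2}{\sqrt{720}}\Big(1+\frac\kappa2\Big)\le\frac{\kappa^2e^{\kappa/2}}{\sqrt{720}} .$$

Combining the two bounds, $n\ge\sqrt{60}\,e^{-\kappa}/\kappa\ge\sqrt{60}/\kappa-\sqrt{60}>\sqrt{60}/\kappa-8$. ∎

### A.2 Proof of Theorem 2

For $D=\{t,1\}$ we have $\tilde Q_D(M)=\tilde M(t)^2/(t(1-t))$. By Proposition 1 and (7), it suffices to prove

$$\frac{\tilde M(t)}{\sqrt{t(1-t)}}\ge\sqrt{12}\,\tilde J(M)\qquad(0<t\le\tfrac14).\tag{13}$$

This inequality is linear in $(m,G)$ and is unaffected by adding a constant to $G$. For the term in $m$ it reads $(1-t)/t\ge3$, which is true.

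The hypothesis makes $G-G(1)$ a positive mixture, on $(0,1]$, of the kernels $G_z(s)=(s^{-1/2}-1/z)_+$ with $0<z\le1$. Indeed, $-2s^{3/2}G_z'(s)=\mathbf 1_{\{s<z^2\}}$. By Tonelli's theorem it is enough to treat $G_z$ with $m=0$. Direct integration gives

$$\tilde M(t)=\begin{cases}2\sqrt t-(z+1/z)t,&t\le z^2,\\ z(1-t),&t\ge z^2,\end{cases}\qquad \tilde J(M)=\frac z2-\frac{z^3}6 .$$

The left side of (13) is nonincreasing in $t$. This is clear on the second branch, and on the first its derivative has the sign of $2\sqrt t-(z+1/z)\le0$. So only $t=1/4$ needs checking. There,

$$\tilde M(\tfrac14)-\tfrac32\tilde J(M)=\begin{cases}z^3/4,&z\le\frac12,\\ (1-z)^2(z^2+2z-1)/(4z),&z\ge\frac12,\end{cases}$$

which is nonnegative. This proves (13).

The kernel $s^{-\gamma}$ satisfies the hypothesis when $\gamma\ge1/2$. When $0<\gamma<1/2$, we have $\tilde Q_D(M)=O(t^{1-2\gamma})\to0$ as $t\downarrow0$, whereas $\tilde J(M)>0$. So (6) fails for small $t$. ∎

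### A.3 Proof of Theorem 3

Every direction in (3) is a multiple of $\mu(t)=M(t)-M(t-1)$, so it is enough to consider this curve.

**Part (a).** Let $D=\{0.15,0.35,0.6,1\}$, and let $w$ take the values

$$(w_1,w_2,w_3,w_4)=(1.005,\ 0.717,\ 0.464,\ 0.25)$$

on its four cells. Then $\|w\|^2=0.33314555<1/3$. By Lemma 2, it suffices to prove

$$Y_w(\mu)\ge J(\mu).\tag{14}$$

Put $H(s)=e^{2s}G(s)$ and $\chi(s)=(w(s)-1+s)e^{-2s}$. The function $H$ is log-convex, hence convex, and

$$Y_w(\mu)-J(\mu)=0.005\,m+\int_0^1\chi H.$$

Elementary integration gives

$$
\begin{aligned}
A=\int_0^1\chi&=0.2525-0.144e^{-0.3}-0.1265e^{-0.7}-0.107e^{-1.2}-0.375e^{-2},\\
B=\int_0^1s\chi&=0.25125-0.0936e^{-0.3}-0.107525e^{-0.7}-0.1177e^{-1.2}-0.6875e^{-2}.
\end{aligned}
$$

Thus $2.56<10^5A<2.57$ and $2.05<10^5B<2.06$. In particular, $\bar s=B/A$ lies in $(0.79,0.81)$.

Let $\Phi(u)=\int_0^u\chi$. This function increases on the first cell. On each later cell it decreases and then increases, with minima at $0.283$, $0.536$ and $0.75$. The same integration gives

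$$\Phi(0.283)>0.0038,\qquad\Phi(0.6)<-0.0019,\qquad\Phi(0.9)\le A-0.015e^{-2}<0 .$$

Hence there is $s_0\in(0.35,0.6)$ with $\Phi\ge0$ on $[0,s_0]$ and $\Phi\le0$ on $[s_0,0.9]$. Moreover, $\Phi\le A$ on $[0.6,1]$.

Consider the signed measure $\chi(s)\,ds-A\delta_{\bar s}$. Its mass and first moment are zero, so its distribution function $F$ satisfies $F(1)=0$ and $\int_0^1F=0$. By the preceding paragraph, $F\ge0$ before $s_0$ and $F\le0$ after $s_0$. Let $H'$ be the right derivative of $H$, which is nondecreasing. Then

$$\int_0^1\chi H-AH(\bar s)=-\int_0^1F(s)\,[H'(s)-H'(s_0)]\,ds\ge0 .$$

The boundary term at zero vanishes because $sG(s)\to0$. Since $AH(\bar s)>0$, this proves (14).

**Part (b).** Let $p=\mu(1)\ge0$, and note that $y=\frac32\tilde J-\frac p4$. We show that the last line of (5) is nonnegative.

*Case $y\ge0$.* Here $p\le6\tilde J$. Write $\int w=\frac12+\varepsilon$, where $\varepsilon=0.01015$, and put $\tilde w=w-\int w$. By (14),

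$$Y_{\tilde w}(\mu)\ge\tilde J-\varepsilon p\ge(1-6\varepsilon)\tilde J,\qquad\|\tilde w\|^2\le\tfrac13-(\tfrac12+\varepsilon)^2\le\frac{(1-6\varepsilon)^2}{12}.$$

Lemma 2 gives $\tilde Q_D\ge12\tilde J^2$, which is enough.

*Case $y<0$.* Define $Z\ge0$ by $4Z^2=(12\tilde J^2-\tilde Q_D)_+$. Then $Z\le\sqrt3\,\tilde J$. Part (a) and the second line of (5) give $Z\le|y|$. We must show that

$$(x+4\tau|y|)^2\ge4\tau(1+4\tau)Z^2.\tag{15}$$

Let $\tau'=\min(\tau,\frac14)$. Since $G$ is nonincreasing,

$$x=m+\int_0^\tau[G(s)-G(1+s)]\,ds\ge m+\int_0^{\tau'}[G(s)-G(1)]\,ds=m+\int_0^1\min(s,\tau')\phi(s)\,ds.$$

We have $\min(s,\tau')\ge8\tau'\Pi(s)$. So (7) gives $x\ge8\tau'\tilde J\ge4.6\,\tau'Z$.

If $\tau\ge\frac14$, then $x+4\tau|y|\ge(1+4\tau)Z$, and (15) follows. If $0.07\le\tau\le\frac14$, then $x+4\tau|y|\ge8.6\,\tau Z$. In that range $73.96\,\tau\ge4+16\tau$, so (15) holds again.

**Part (c).** Let $G(s)=e^{-2s}$ and $D=\{t_1<t_2<t_3\}$. The loss $\|G\|^2-Q_D$ is the sum of the squared step-function errors on the three cells, plus $\int_{t_3}^1G^2$.

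On a cell with midpoint $c$ and length $\ell\le1$, the squared error is

$$e^{-4c}\sinh\ell\Big(\cosh\ell-\frac{\sinh\ell}\ell\Big)\ge\frac{e^{-4c}\ell^3}3 .$$

On the same cell, $\int G^{2/3}=\frac32e^{-4c/3}\sinh(2\ell/3)\le1.076\,\ell e^{-4c/3}$. Since $1.076^3<5/4$, the squared error is at least $\frac4{15}(\int G^{2/3})^3$.

Put $q=e^{-4t_3/3}$, so that $\int_0^{t_3}G^{2/3}=\frac34(1-q)$. Convexity of the cube gives

$$\|G\|^2-Q_D\ge\frac{(1-q)^3}{80}+\frac{q^3-e^{-4}}4 .$$

The right side increases on $[e^{-4/3},1]$, so it is at least $(1-e^{-4/3})^3/80>0.0049$. In comparison,

$$\|G\|^2-Q_J=\frac{1-e^{-4}}4-\frac{3(1+e^{-2})^2}{16}<0.0038 .$$

Hence $Q_D<Q_J-0.001$. Finally, $0\le\mu\le\frac12$, so the post-trade price adds at most $1/(4\tau)$ to $Q_D$. For $\tau\ge250$ we obtain $Q_{D^+}<Q_J\le Q_{I,J}$. ∎

### A.4 Proof of Theorem 4

Put $a=1-\gamma$. On $(0,1]$, every direction in (3) lies in the span of $t^a$ and $t^a\log t$. For a statistic $Y=c_1P_{0.15}+c_2P_{0.35}+c_3P_1$, define

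$$R(a)=(1+a)\,(c_1\,0.15^a+c_2\,0.35^a+c_3).$$

This is the ratio of the means of $Y$ and $J$ under the curve $t^a$. If $R(a)=1$ and $R'(a)=0$, then $Y$ and $J$ have the same mean on the whole span. By Lemma 2, it suffices to find such a $Y$ with variance at most $1/3$ for each $a$.

Consider

$$Y_+=0.4P_{0.15}+0.19P_{0.35}+0.41P_1,\qquad Y_-=0.5P_{0.15}+0.3P_{0.35}+0.32P_1.$$

Their variances are $0.331265$ and $0.3316$, and their ratios satisfy $R_+(0)=R_-(1)=1$. We claim that

$$R_+'\ge0\ge R_-'\quad\text{on }[0,1].\tag{16}$$

Given (16), both ratios are at least $1$. For each $a$, some convex combination of $Y_+$ and $Y_-$ then has $R'(a)=0$, $R(a)\ge1$ and variance below $1/3$. Dividing it by $R(a)$ gives the required statistic.

To prove (16), write $R'=c_1\rho_1+c_2\rho_2+c_3$, where

$$\rho_i(a)=e^{-a\ell_i}\big(1-(1+a)\ell_i\big),\qquad\ell_1=-\log0.15,\quad\ell_2=-\log0.35.$$

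Each $\rho_i$ decreases until $a=2/\ell_i-1$ and increases afterwards, with minimum value $-e^{\ell_i-2}$. The turning points are about $0.054$ and $0.905$. Evaluating at these points and at the interval endpoints gives the following lower bounds.

| range of $a$ | $\rho_1\ge$ | $\rho_2\ge$ | $R_+'\ge$ |
|---|---|---|---|
| $[0,\frac14]$ | $-0.903$ | $-0.241$ | $0.003$ |
| $[\frac14,\frac12]$ | $-0.854$ | $-0.341$ | $0.003$ |
| $[\frac12,1]$ | $-0.715$ | $-0.387$ | $0.05$ |

For $Y_-$, we have $R_-'(0)<-0.14$ and $R_-'(1)<-0.005$. Also

$$\rho_i''(a)=\ell_i^2e^{-a\ell_i}\big(3-(1+a)\ell_i\big).$$

On $[0,1]$, the function $\rho_2''$ is positive. The function $\rho_1''$ is decreasing because $2\ell_1<4$, and $\rho_1''(1)>-0.43$. Thus $R_-'''\ge-0.22$, and

$$R_-'(a)\le(1-a)R_-'(0)+aR_-'(1)+0.11\,a(1-a)\le0 .$$

This proves (16), and with it the dominance statement.

For the last assertion, let $D=\{e^{-u},1\}$ with $u>0$, and take both the scale of $h$ and the exponent as unknown. Then $\mu(t)=t^a(\frac32-\log t)$ is an admissible direction. At $a=1$ it has $\tilde J=\frac14$ and $y=0$, so (5) gives

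$$Q_D-Q_J=\frac{u^2}{e^u-1}-\frac34 .$$

This is negative, because

$$\frac{e^u-1}{u^2}\ge\frac1u+\frac12+\frac u6+\frac{u^2}{24}>\frac43 .$$

The last inequality is clear for $u\le1$. For $u\ge1$ it follows from $\frac1u+\frac u6\ge\sqrt{2/3}$. By continuity, $Q_D<Q_J$ for all $a<1$ sufficiently close to $1$. ∎
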